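# Second-order Peano Expansions and $C^2$ Norms in Separable Spaces with the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a separable Banach space with the Radon–Nikodým property has an equivalent $C^2$ norm as soon as it carries a bump function with a second-order Peano expansion at every point. In particular, a separable space which does not contain $c_0$ has a $C^2$ bump if and only if it has an equivalent $C^2$ norm. On spaces satisfying these assumptions, convex functions with Lipschitz derivative are uniform limits on bounded sets of convex $C^2$ functions with uniformly bounded second derivatives.

*2020 Mathematics Subject Classification.* 46B03, 46B20, 46G05, 49J52.
*Key words and phrases.* Peano expansion, ℓ-stable function, $C^{1,1}$ function, bump function, $C^2$ norm.

## 1. Introduction and preliminaries

Many second-order optimality conditions remain valid when smoothness on a neighbourhood is replaced by an estimate at one point. The ℓ-stable functions of Bednařík and Pastor [3] and the class of Sama [15] were introduced for this purpose. We ask whether pointwise second-order smoothness is available on more Banach spaces than $C^2$ smoothness.

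Below, $X$ is a real Banach space, $B(x;r)$ is a closed ball, and $S_X$ is the unit sphere. Subspaces of finite codimension are always closed.

Put $f^\ell(y;h)=\liminf_{t\downarrow0}(f(y+th)-f(y))/t$. The function $f$ is *ℓ-stable* at $x$ if $|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$ for some $K$, all $y$ near $x$ and all $h\in S_X$. It belongs to Sama's class $\mathcal F(x)$ if it is strictly differentiable at $x$ and its Clarke subdifferential is calm there.

**Theorem 1.1.** [12, Theorem 2.2] *A function continuous near $x\in X$ is ℓ-stable at $x$ if and only if it belongs to $\mathcal F(x)$.*

The sharper of the optimality conditions compared in [12] use the lower second-order Peano derivative. We consider functions for which the Peano quotients converge to a quadratic form, uniformly in the direction.

**Definition 1.2.** A function $f$ has a *(second-order) Peano expansion* at $x$ if there are $x^*\in X^*$ and a continuous quadratic form $B_x$ such that
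$$f(x+h)=f(x)+x^*(h)+B_x(h)+o(\|h\|^2).$$

A function which is twice Fréchet differentiable at $x$ is ℓ-stable at $x$ and has a Peano expansion there. A *bump* is a nonzero function with bounded support. Smoothness of a norm always refers to $X\setminus\{0\}$. We call $X$ *2-smooth* if the square of some equivalent norm has a Lipschitz derivative. Such spaces are superreflexive and of type 2.

**Theorem 1.3.** [8], [5, Section V.3] *If $X$ has a bump with Lipschitz derivative, then $X$ is 2-smooth. If $X$ does not contain $c_0$, a bump with locally Lipschitz derivative suffices.*

Pointwise hypotheses under the Radon–Nikodým property (RNP) were studied in [6, 7]. Separable 2-smooth spaces have twice Gâteaux differentiable norms [8], and continuous convex functions on them are densely twice Gâteaux differentiable [18]. They need not have a bump with Peano expansions everywhere [7].

Thus the question arises whether such a bump yields a $C^2$ norm. This requires gaining both convexity and continuity of the second derivative. The passage from bumps to norms is a classical problem [5, 9], and it fails for some nonseparable spaces [11]. To our knowledge, for separable superreflexive spaces it was not known whether a $C^2$ norm can be obtained from a $C^2$ bump, or from a twice Fréchet differentiable norm.

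By a *form* we mean a nonnegative continuous quadratic form $P$ on $X$, and $\|P\|=\sup_{S_X}P$.

**Theorem 1.4.** *Let $X$ be a separable Banach space with the RNP. The following are equivalent.*

1. *$X$ has a bump with a Peano expansion at every point.*
2. *$X$ has an equivalent $C^2$ norm.*
3. *Every equivalent norm on $X$ is a uniform limit on bounded sets of equivalent $C^2$ norms, each with second derivative bounded on $S_X$.*
4. *$X$ is 2-smooth, and there is $C$ with the following property. For all $K,\varepsilon>0$ and every convex $f\colon X\to\mathbb R$ with $K$-Lipschitz derivative, there is a convex $g\in C^2(X)$ such that*
$$|g(x)-f(x)|\le\varepsilon(1+\|x\|^2),\qquad \|g''(x)\|\le CK,\qquad\forall\,x\in X.$$
5. *$X$ is 2-smooth, and there are an equivalent norm $|\cdot|$ and a bounded sequence of forms $(P_l)$ with the following property. If $|x|=1$ and $\eta>0$, there is $l$ such that for every sufficiently small $t>0$ some subspace $Y$ of finite codimension satisfies*
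$$|x+k|\le1+P_l(k)+\eta t^2,\qquad\forall\,k\in Y,\ |k|\le t.$$

Theorem 1.3 and the RNP of reflexive spaces give the first corollary below. The choice $P_l=0$ in (5) gives the second.

**Corollary 1.5.** *A separable Banach space which does not contain $c_0$ has a $C^2$ bump if and only if it has an equivalent $C^2$ norm.*

**Corollary 1.6.** *Let $X$ be separable and 2-smooth. Suppose that, for some equivalent norm $|\cdot|$, the modulus of asymptotic smoothness*
$$\bar\rho(x,t)=\inf_{\operatorname{codim}Y<\infty}\ \sup_{k\in Y,\ |k|\le t}|x+k|-1$$
*is $o(t^2)$ whenever $|x|=1$. Then $X$ has an equivalent $C^2$ norm.*

We make no claim about nonseparable spaces, spaces containing $c_0$, or higher orders.

Without the bound on the second derivative, (2)⇒(3) is due to Hájek and Talponen [10], following [4]. Our locally finite maxima are in the spirit of those papers. We also use a variant of the proximal average [2], smooth maxima as in [1], and the infinite convolution of [8]. The path costs in Section 2 recall Pisier's renorming [13]. Two further results are needed.

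**Theorem 1.7.** (Stegall [16]) *Let $X$ have the RNP, and let $f\colon X\to[0,\infty]$ be lower semicontinuous with nonempty bounded domain. Then for some $x^*\in X^*$ the function $f+x^*$ has a minimizer to which all minimizing sequences converge.*

**Theorem 1.8.** (Kwapień, see [14, Chapter 3]) *If $X$ has type 2, every operator $T\colon X\to X^*$ factors through a Hilbert space with factorization norm at most $C_X\|T\|$. Hence every continuous quadratic form $B$ is majorized by a form of norm at most $C_X'\sup_{S_X}|B|$.*

We write $N=\|\cdot\|^2$. A form has *finite rank* if it is a finite sum of squares of elements of $X^*$. For a continuous function $f$ on an open set $U$ put
$$\Delta f(x;h)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$
For a 2-homogeneous $w$, "$\Delta f\le w$ on $U$" means that $\Delta f(x;h)\le w(h)$ whenever $[x-h,x+h]\subset U$. Lower bounds are defined similarly.

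This condition says that the functions $t\mapsto f(x+th)-t^2w(h)$ are locally concave. By Schwarz's lemma it suffices to check that $\limsup_{t\to0}t^{-2}\Delta f(x;th)\le w(h)$ for all $x$ and $h$. If $U$ is convex and $f$ is differentiable, it implies
$$f(y)\le f(z)+f'(z)(y-z)+w(y-z).$$
If $U$ is convex, $f$ is convex or Fréchet differentiable, and $|\Delta f|\le bN$, then $f'$ exists and is $6b$-Lipschitz.

In an estimate holding "near $x$", the symbol $o(1)$ denotes a constant which can be made arbitrarily small by shrinking the neighbourhood.

**Lemma 1.9.** *Let $\Phi(y,\xi)$ be convex on a product of convex sets, and let $m(y)=\min_\xi\Phi(y,\xi)=\Phi(y,\xi(y))$. Then*
$$\Delta m(y;h)\le\Delta\Phi\big((y,\xi(y));(h,\zeta)\big)$$
*for every admissible $\zeta$. If $\xi(\cdot)$ is continuous at $x$ and $\Delta\Phi(\,\cdot\,;(h,\zeta))\ge Q(h)$ on all admissible segments near $(x,\xi(x))$, then $\Delta m\ge Q$ near $x$.*

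*Proof.* For the first assertion, use $\xi(y)\pm\zeta$ as competitors at $y\pm h$. For the second, use $(\xi(y+h)+\xi(y-h))/2$ as a competitor at $y$. □

**Lemma 1.10.** *Let $\psi_i$ be countably many continuous convex functions on an open convex set $U$, let $\theta_i>0$, and let $f$ be continuous on $U$. Suppose that for each $x\in U$:*

- *$\psi_j(x)-2\theta_j>f(x)$ for some $j$;*
- *for each $\delta>0$ there is a neighbourhood of $x$ on which $\psi_i\le f+\delta$ for all but finitely many $i$.*

*Put $M=\sup_\lambda\sum_i(\lambda_i\psi_i-\theta_i\lambda_i^2)$, where $\lambda$ runs over finitely supported probability vectors. Then $M$ is continuous and convex, and $f\le M\le\sup_i\psi_i$. Near each $x$ the maximizer $\lambda(y)$ is unique, continuous, and supported in a fixed finite set $I$.*

*If $0\le Q_i\le\Delta\psi_i\le w_i\le\mathrm{const}\cdot N$ near $x$ for $i\in I$, then there is a form $R$ of finite rank such that, near $x$,*
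$$(1-o(1))\sum_i\lambda_i(x)Q_i\le\Delta M\le\sum_i\lambda_i(x)w_i+R+o(1)N.$$

*Proof.* Near $x$ we have $\psi_i\le\psi_j-2\theta_j$ for all $i$ outside a finite set $I\ni j$. Moving a positive mass $\lambda_i$ from such an $i$ to $j$ increases the objective. So we maximize a strictly concave function over a fixed finite-dimensional simplex, which gives the first assertions.

Put $d_i=\psi_i(y+h)-\psi_i(y)$. At the point $y$, the objective at $\lambda$ is at most $M(y)-\sum\theta_i(\lambda_i-\lambda_i(y))^2$. Therefore
$$0\le M(y+h)-M(y)-\sum_{i\in I}\lambda_i(y)d_i\le\sum_{i\in I}\frac{d_i^2}{4\theta_i}.$$
Apply this to $\pm th$, average, and let $t\to0$. The functions $\psi_i$, $i\in I$, are $C^1$ near $x$, so $(\psi_i'(y)h)^2\le2(\psi_i'(x)h)^2+o(1)N(h)$. The continuity of $\lambda$ finishes the proof. □

## 2. From bumps to convex functions

**Proposition 2.1.** *Let $X$ have the RNP and a bump $\beta$ with Peano expansions everywhere. Then it has such a bump $u$ with Lipschitz derivative, $0\le u\le1$, and $u=1$ near $0$.*

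*Proof.* Replacing $\beta$ by $\arctan\beta$, we assume that $\beta$ is bounded. Let $\Omega$ be the set of points near which $|\Delta\beta|\le\mathrm{const}\cdot N$. Let $U_n$ be the union of all triples $\{y-k,y,y+k\}$ with $|\Delta\beta(y;k)|>nN(k)$.

The sets $U_n$ are open and decreasing. For each $x$ there is $K$ with $|\beta(x+h)-\beta(x)-\beta'(x)h|\le KN(h)$ for all $h$, and then $x\notin U_n$ for $n\ge3K$. Thus $\bigcap U_n=\emptyset$.

*Step 1.* For a finite family $Z$ of points, let $\mathcal A(Z)$ consist of the $C^\infty$ functions of the translates $\beta(z+\cdot)$, $z\in Z$, and of finitely many elements of $X^*$. Call $Z$ *separating* if there are $x_1^*,\dots,x_r^*$ such that
$$\sum_{z\in Z}(\beta(z+h_m)-\beta(z))^2+\sum_ix_i^*(h_m)^2\to0\quad\Longrightarrow\quad h_m\to0.$$
In this case, for every $\rho>0$, there is $u\in\mathcal A(Z)$ supported in $B(0;\rho)$ with $0\le u\le1$ and $u=1$ near $0$. It therefore suffices to find a separating family contained in $\Omega$.

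If $u\in\mathcal A(Z)$ is a nonnegative bump, Theorem 1.7 applied to $1/u$ gives a point $h_0$ such that $u(h_0)>0$ and $Z+h_0$ is separating. Taking $u=\beta^2$, we obtain a separating family with one element.

*Step 2.* Let $Z$ be separating, $z\in Z\setminus\Omega$, $n\in\mathbb N$ and $\rho>0$. Take $u$ as above, equal to $1$ on $B(0;\rho')$, where $\rho'<\rho$. Since $z\notin\Omega$, the ball $B(z;\rho')$ contains a triple $y,y\pm k$ with $|\Delta\beta(y;k)|>nN(k)$.

Let $\vartheta\ge0$ be smooth and positive exactly where $|t|>nN(k)$. Then $h\mapsto u(h)\vartheta(\Delta\beta(z+h;k))$ is a bump in $\mathcal A(Z\cup\{z\pm k\})$. By Step 1 there is $h_0\in B(0;\rho)$ such that $(Z\cup\{z\pm k\})+h_0$ is separating and the three points $z+h_0$, $z\pm k+h_0$ lie in $U_n$. We call them the children of $z$.

*Step 3.* Start with the one-element family and assign to its point an open ball containing it. At stage $n$, if some point lies outside $\Omega$, replace it by three children as in Step 2. Choose $\rho$ so small that the other points stay in their balls and the children lie in the ball of their parent. Give each child a ball of radius less than $1/n$ whose closure lies in $U_n$ and in the ball of the parent.

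If the process never stops, König's lemma gives an infinite line of descent. Its nested balls have a common point, which lies in every $U_n$, a contradiction. □

By Theorem 1.3, condition (1) thus implies that $X$ is 2-smooth. **Until the proof of Theorem 1.4, $X$ is separable and 2-smooth.** We renorm it so that the norm is uniformly convex and
$$\Delta N\le\Lambda N\tag{2.1}$$
for some $\Lambda\ge1$.

This is the usual Asplund averaging. Let $p$ be a norm for which $p^2$ has a Lipschitz derivative, and let $q$ be a uniformly convex norm (Enflo's theorem, [5, Chapter IV]). Take $N=\sum2^{-n}N_n$, where $N_n(x)=\inf_y\{q(y)^2+np(x-y)^2\}$. Then $\Delta N_n\le\mathrm{const}\cdot np^2$, and uniform convexity follows because $N_n\to q^2$ uniformly on bounded sets.

**Definition 2.2.** The space $X$ has *property* (U) if for every $\eta>0$ there are a continuous convex function $f$ and a bounded sequence of forms $(P_l)$ such that:

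- $N\le f$, $f(0)=\min f=\frac12$, and $\Delta f\le2\Lambda N$;
- for each $x$ there is $l$ such that for every sufficiently small $T>0$ some subspace $Y$ of finite codimension satisfies
$$f(x+k)\le f(x)+P_l(k)+\eta T^2,\qquad\forall\,k\in Y,\ \|k\|\le T.\tag{2.2}$$

The first requirement holds for
$$f(x)=\tfrac12+2\min_y\{f_1(y)+N(x-y)\}\tag{2.3}$$
whenever $f_1\colon X\to[0,\infty]$ is convex and lower semicontinuous, $f_1(0)=0$ and $f_1\ge N-\frac14$.

**Proposition 2.3.** *Condition* (5) *implies* (U).

*Proof.* Scale the norm in (5) so that $|\cdot|\ge\|\cdot\|$, and take $f_1=\max(|\cdot|^2-\frac14,0)$. If $y$ is the minimizer in (2.3), then $f(x+k)-f(x)\le2(f_1(y+k)-f_1(y))$.

For $y=0$ the right-hand side vanishes for small $k$. For $y\ne0$, apply (5) at $y/|y|$ and square. For small $T$, the right-hand side is then at most $4P_l(k)+c\eta T^2$ on the $T$-ball of a subspace of finite codimension. Here $c$ depends only on the two norms, and $\eta$ is arbitrary. □

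**Proposition 2.4.** *If $X$ has a bump $u$ as in Proposition 2.1, then $X$ has property* (U).

*Proof.* Fix $\eta>0$. We may assume that $u$ is supported in $B(0;\frac14)$.

*Step 1.* Put $G(x)=\sum_{j\ge0}4^j(1-u(2^{-j}x))$. The sum is locally finite, and near each point only a uniformly bounded number of its terms are nonconstant. Thus $G$ has a Lipschitz derivative and Peano expansions with uniformly bounded quadratic parts $B_z$. Moreover, $G(0)=0$ and $G\ge N-\frac18$.

The set $\{B_z;\,z\in X\}$ is norm separable. Indeed, the maps $z\mapsto n^2\Delta G(z;\cdot/n)$ into the bounded functions on $S_X$ are continuous and converge pointwise to $z\mapsto B_z$. By Theorem 1.8 there are a bounded sequence of forms $P_l$ and numbers $\delta_l>0$ such that the sets
$$A_l=\{z;\ G(z+h)\le G(z)+G'(z)h+(P_l+\eta N)(h)\text{ for }\|h\|\le2\delta_l\}$$
cover $X$. Choose $a_l\to0$ with $0<a_l\le\min(\frac1{16},\eta\delta_l^2)$, and define
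$$p_{l,z}(y)=G(z)+G'(z)(y-z)+(P_l+2\eta N)(y-z)-a_l,$$
$$\tilde G(y)=\inf\{p_{l,z}(y);\ l\in\mathbb N,\ z\in A_l,\ \|y-z\|\le2\delta_l\}.$$
Every competitor satisfies $p_{l,z}(y)\ge G(y)+\eta N(y-z)-a_l$, so $\tilde G\ge G-\frac1{16}$. If $z\in A_l$, then $p_{l,z}<G-a_l/2$ near $z$. Hence $m=G-\tilde G$ is locally bounded below by positive constants.

A competitor with $p_{l,z}(y)<\tilde G(y)+m(y)/2$ satisfies
$$a_l>m(y)/2,\qquad\|y-z\|<\delta_l.\tag{2.4}$$

*Step 2.* Put $w_l=P_l+2\eta\Lambda N$. Let $(x_n^*)$ be dense in $X^*$, and let $\nu$ be an injective numbering of the tree of finite sequences of positive integers. We attach to each node $\sigma$ a point $y_\sigma$, a cost $c_\sigma$, a class $l_\sigma$ and a subspace $Y_\sigma$. The root has point $0$ and cost $0$.

Suppose that $y_\sigma$ and $c_\sigma$ are given, where $\sigma$ has length $d$. Choose a competitor $p=p_{l,z}$ with
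$$p(y_\sigma)<\tilde G(y_\sigma)+\min\big(2^{-d-5},m(y_\sigma)/2\big),$$
and put $l_\sigma=l$. Let $Y_\sigma$ have finite codimension, be contained in the subspace of the parent of $\sigma$, and be annihilated by
$$p'(y_\sigma),\qquad x_1^*,\dots,x^*_{\nu(\sigma)},\qquad N'(y_\sigma-y_\pi)\ \text{ for all ancestors }\pi\text{ of }\sigma.$$
Take a sequence $(h_i)$ dense in $Y_\sigma\cap B(0;\delta_l)$. The $i$-th child of $\sigma$ receives the point $y_\sigma+h_i$ and the cost $c_\sigma+w_l(h_i)$.

By (2.4), $\tilde G(y_\sigma+h_i)\le p(y_\sigma+h_i)\le\tilde G(y_\sigma)+2^{-d-5}+w_l(h_i)$. Summing from the root gives
$$c_\sigma\ge N(y_\sigma)-\tfrac14.\tag{2.5}$$
If $\pi$ is an ancestor of $\sigma$, then (2.1) and the choice of the subspaces give
$$y_\sigma-y_\pi\in Y_\pi,\qquad N(y_\sigma-y_\pi)\le(c_\sigma-c_\pi)/(2\eta).\tag{2.6}$$
Finally, by (2.4), a sequence of nodes whose points converge in norm has only finitely many classes.

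*Step 3.* We claim that if $y_{\sigma_n}\to y$ weakly and $c_{\sigma_n}\to c<\infty$, then there are nodes $\sigma_n'$ with $y_{\sigma_n'}\to y$ in norm and $\limsup c_{\sigma_n'}\le c$.

This is clear if $(\sigma_n)$ has a constant subsequence. Otherwise, after passing to a subsequence, each $\sigma_n$ equals or descends from a node $\pi_n$, where the $\pi_n$ are distinct and either lie on one infinite branch or are children of one node $\sigma$.

The vectors $y_{\sigma_n}-y_{\pi_n}\in Y_{\pi_n}$ are bounded by (2.6), and $\nu(\pi_n)\to\infty$, so they are weakly null. Thus $y_{\pi_n}\to y$ weakly, and $c_{\pi_n}\le c_{\sigma_n}$.

On a branch the costs converge, so $(y_{\pi_n})$ is a Cauchy sequence by (2.6). In the other case $h=y-y_\sigma$ lies in $Y_\sigma\cap B(0;\delta_{l_\sigma})$, and $c_\sigma+w_{l_\sigma}(h)\le c$ by weak lower semicontinuity. We then take children of $\sigma$ with $h_i\to h$ in norm. This proves the claim.

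*Step 4.* Put $\varphi(x^*)=\sup_\sigma(x^*(y_\sigma)-c_\sigma)$. By (2.5), $\varphi$ is finite and continuous. Its conjugate $f_1$ is admissible in (2.3), and
$$f_1(y_\sigma+h)\le c_\sigma+w_{l_\sigma}(h),\qquad\forall\,h\in Y_\sigma\cap B(0;\delta_{l_\sigma}).\tag{2.7}$$
Define $f$ by (2.3). Fix $x$, let $y$ be the minimizer there, and put $x^*=N'(x-y)$. Then $y\in\partial\varphi(x^*)$ and $f_1(y)=x^*(y)-\varphi(x^*)$.

Call a sequence of nodes *maximizing* if $x^*(y_{\sigma_n})-c_{\sigma_n}\to\varphi(x^*)$. Let $\Gamma$ be the set of weak limits of the points of such sequences. It is bounded by (2.5). It is weakly compact by a diagonal argument, since bounded sets are weakly metrizable. By Step 3 and the last sentence of Step 2, $\Gamma=\bigcup_l\Gamma_l$, where $\Gamma_l$ is the closed set of norm limits of maximizing sequences of class $l$.

We have $y\in\overline{\operatorname{conv}}\,\Gamma$. To see this, take $z^*\in X^*$, and for $t\downarrow0$ choose nodes with
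$$(x^*+tz^*)(y_\sigma)-c_\sigma\ge\varphi(x^*+tz^*)-t^2\ge\varphi(x^*)+tz^*(y)-t^2.$$
They are maximizing, their points are bounded, and $z^*(y_\sigma)\ge z^*(y)-t$. Hence $\max_\Gamma z^*\ge z^*(y)$.

It follows that $y$ is the barycentre of a probability measure on $\Gamma$. The weak and norm Borel sets of $X$ coincide, so
$$y=\sum_l\mu_l\bar y_l,\qquad\bar y_l\in\overline{\operatorname{conv}}\,\Gamma_l,\qquad\mu_l\ge0,\quad\sum_l\mu_l=1.$$
Choose $l_0$ with $\mu=\sum_{l\le l_0}\mu_l\ge\frac12$, and let $T\le\frac12\min_{l\le l_0}\delta_l$.

We can approximate $y$ arbitrarily well by finite convex combinations $y'=\sum\lambda_\sigma y_\sigma$ of almost maximizing nodes, with mass $\mu_l$ allotted to nodes of class $l$ for each $l\le l_0$. In particular, we can arrange that
$$\sum\lambda_\sigma c_\sigma+N(x-y')\le f_1(y)+N(x-y)+\eta T^2.$$
Let $Y$ be the intersection of the subspaces of these nodes. For $k\in Y$ with $\|k\|\le T$, shift the allotted masses by $k/\mu$. This shifts $y'$ by $k$, and (2.7) yields
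$$f(x+k)\le f(x)+2\sum_{l\le l_0}\frac{\mu_l}{\mu^2}P_l(k)+(8\Lambda+2)\eta T^2.$$
Round the coefficients $\mu_l/\mu^2$ up to rationals with sum at most $3$. The resulting forms belong to a bounded countable family independent of $x$. Since $\eta$ was arbitrary, (U) holds. □

## 3. Local approximation

In this section $X$ has property (U). We first turn the pointwise estimates (2.2) into estimates on neighbourhoods.

**Proposition 3.1.** *There are $L>0$ and a convex function $\kappa$, bounded on bounded sets, such that $\kappa\ge N$, $\kappa(0)\le1$, and near each point*
$$\Delta\kappa\le P+R+\tfrac1{40}N$$
*for some forms $P,R$ with $\|P\|\le L$ and $R$ of finite rank.*

*Proof.* Put $\varepsilon=1/(80\Lambda)$ and $\sqrt\eta=\varepsilon/(2400\Lambda)$, and take $f$ from (U). List the forms as $(P_j)$, each of them infinitely often. Choose $T_j\downarrow0$ and put $s_j=\sqrt\eta\,T_j$, with $T_1$ so small that $f<\frac34$ on $B(0;3s_1)$.

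The norms $\|h\|_j=(N(h)+P_j(h)/\eta)^{1/2}$ are uniformly equivalent to $\|\cdot\|$. Let $A_j$ be the set of $x$ for which some $Y$ of finite codimension satisfies
$$f(x+k)\le f(x)+2s_j^2,\qquad\forall\,k\in Y,\ \|k\|_j\le T_j.$$
By (2.2) these sets cover $X$. Write $\ell_z=f(z)+f'(z)(\cdot-z)$.

*Step 1.* Fix $j$, write $s=s_j$, and measure distances by $\|\cdot\|_j$ and its dual norm. Let $D$ be a ball of radius $4s$ containing a point $a\in A_j$, with associated subspace $Y$. For $x\in D$ and $k\in Y$ with $\|k\|_j\le T_j$,
$$f(a)+2s^2\ge f(a+k)\ge\ell_x(a)+f'(x)k\ge f(a)-128\Lambda s^2+f'(x)k.$$
So the bounded set $f'(D)$ lies within $130\Lambda\sqrt\eta\,s$ of the finite-dimensional space $Y^\perp$. Hence there is a finite set $Z\subset D$ such that for each $x\in D$ some $z\in Z$ has $f'(z)$ within $300\Lambda\sqrt\eta\,s$ of $f'(x)$. Then
$$f(x)-\ell_z(x)\le(f'(x)-f'(z))(x-z)\le\varepsilon s^2.$$

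*Step 2.* Choose finite-dimensional compact convex sets $\{0\}=E_{j,1}\subset E_{j,2}\subset\cdots$ with dense union, consecutive ones being at Hausdorff distance at most $s$. They are obtained from an increasing sequence of polytopes by inserting convex combinations of consecutive terms. Let $d_{j,n}$ be the distance to $E_{j,n}$. By Step 1 and compactness there are finite sets $Z_{j,n}$ such that
$$\max_{z\in Z_{j,n}}\ell_z\ge f-\varepsilon s^2\quad\text{on }A_j\cap\{d_{j,n}\le3s\}.$$

Let $\vartheta_j(t)=t^2$ for $t\le3s$ and $\vartheta_j(t)=6st-9s^2$ for $t\ge3s$. Put $W_{j,n}=\varepsilon\vartheta_j(d_{j,n})$. This function is convex. Since $\vartheta_j(t)$ is a concave function of $t^2$ with slope in $[0,1]$, Lemma 1.9 gives
$$\Delta W_{j,n}\le\varepsilon(\Lambda N+P_j/\eta).\tag{3.1}$$

*Step 3.* We apply Lemma 1.10 to the constant function $1$, with $\theta=\frac18$, and to the functions $\ell_z+W_{j,n}$ for $j,n\in\mathbb N$, $z\in Z_{j,n}$, with $\theta=\varepsilon s_j^2$.

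For fixed $j$ we have $W_{j,n}\downarrow0$ pointwise. Also $W_{j,1}\to0$ uniformly on bounded sets as $j\to\infty$. This gives the second hypothesis of the lemma.

If $f(x)<\frac34$, the constant function gives the first hypothesis. Otherwise take $j$ with $x\in A_j$. Then $d_{j,1}(x)>3s_j$, so $2s_j<d_{j,n}(x)\le3s_j$ for some $n$. For a suitable $z\in Z_{j,n}$,
$$\ell_z(x)+W_{j,n}(x)>f(x)+3\varepsilon s_j^2.$$

The resulting function $\kappa=M$ satisfies $\kappa\ge f\ge N$ and $\kappa(0)\le1$, and it is bounded on bounded sets. By (3.1) the required estimate holds with any $L>\varepsilon\sup_j\|P_j\|/\eta$. □

In the next two lemmas, $B_t$ is the open ball with a fixed centre $x_0$ and radius $t\rho$.

**Lemma 3.2.** *Let $H$ be a form, let $r$ be continuous and convex with $\Delta r\le H+N$ on $B_4$, and let $\tau>0$. There is a continuous convex $g$ on $B_2$ such that $r\le g\le r+\tau$ and, near each point,*
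$$0.99\,\gamma H_0\le\Delta g\le\gamma H+P+R+\tfrac18N.\tag{3.2}$$
*Here $\gamma\in(0,4]$ and the forms $H_0,P,R$ depend on the point, $\|P\|\le4L$, and $R$ and $H-H_0$ are forms of finite rank.*

*Proof. Step 1.* Let $s>0$ be small and $J=[1,1/s]$. By separability there is a form $H_1$ which is positive off $0$. Choose $\alpha>0$ such that $\pi(z,t)=\alpha(H_1(z)+t^2)\le s^2$ on $\overline{B_3}\times J$. On $B_2\times\overline{B_3}\times J$ define
$$\Phi(y,z,t)=\frac4tH(y-z)+4s^2t\,\kappa\Big(\frac{y-z}{st}\Big)+20s^2t+\pi(z,t).$$
The first two terms are perspectives of convex functions. So $\Phi$ is convex, Lipschitz, and strictly convex in $(z,t)$. We have $\Phi(y,y,1)\le25s^2$, and $\Phi(y,z,1/s)\le\tau$ for small $s$. If $\Phi(y,z,t)\le40s^2$, then $t\le2$, and $\kappa\ge N$ gives
$$(H+N)(y-z)\le\tfrac12\Phi(y,z,t)-10s^2\le10s^2.\tag{3.3}$$

Take increasing finite-dimensional compact convex sets $E_n$ whose union is dense in $\overline{B_3}$, with $E_1$ a single boundary point of $B_3$. Put
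$$W_n(y)=\min\{\Phi(y,z,t);\ z\in E_n,\ t\in J\}.$$
As before, we take consecutive sets so close that $W_n-W_{n+1}\le s^2$. If $10s^2<\rho^2$, then $W_1>40s^2$ by (3.3).

The tangent functions $\ell_z$ of $r$ satisfy $r-(H+N)(\cdot-z)\le\ell_z\le r$. Choose finite sets $Z_n\subset E_n$ such that every $\ell_z$ with $z\in E_n$ is within $s^2/2$ on $B_2$ of some $\ell_{z'}$ with $z'\in Z_n$.

We apply Lemma 1.10 to the functions $\ell_z+W_n$, $z\in Z_n$, with $\theta=s^2$ and $f=r+26s^2$. Let $x\in B_2$. Some $W_m$ is less than $26s^2$ near $x$, which gives the second hypothesis. For some $n$ we have $39s^2<W_n(x)\le40s^2$. By (3.3), some $z\in Z_n$ then satisfies
$$\ell_z(x)+W_n(x)\ge r(x)+\tfrac12W_n(x)+10s^2-\tfrac12s^2>r(x)+29s^2,$$
which gives the first hypothesis. The resulting function $g=M$ satisfies $r\le g\le r+\tau$.

*Step 2.* Fix $x$ and consider the finitely many $n$ which occur in Lemma 1.10 near $x$. The minimizer $(z,t)$ defining $W_n(y)$ is unique, and it is continuous in $y$ by compactness. Let $t_n$ be its second coordinate at $x$. Keeping $(z,t)$ fixed in Lemma 1.9 and using Proposition 3.1, we obtain near $x$
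$$\Delta W_n\le\frac4{t_n}(H+P_n+R_n)+\big(\tfrac1{10}+o(1)\big)N,$$
where $\|P_n\|\le L$ and $R_n$ has finite rank.

Let $E$ be a finite-dimensional subspace containing $x$ and these sets $E_n$. Put $H_0(h)=\inf_{e\in E}H(h+e)$. Write $H$ as the squared norm of an operator into a Hilbert space and project orthogonally onto the image of $E$. This shows that $H_0$ is a form and that $H-H_0$ is a form of finite rank.

Half of the second derivative of $\frac4tH(y-z)+\pi(z,t)$ in a direction $(h,\zeta,\sigma)$ equals
$$\frac4tH\Big(h-\zeta-\frac\sigma t(y-z)\Big)+\pi(\zeta,\sigma).$$
For $z,\zeta\in E$, the argument of $H$ belongs to $h-\frac\sigma t(y-x)+E$. For $0<\delta<1$ we have $H(a+b)\ge(1-\delta)H(a)-H(b)/\delta$. So the expression is at least $\frac4t(1-\delta)H_0(h)$ as soon as $4H(y-x)\le\alpha\delta$. The other terms of $\Phi$ are convex, and Lemma 1.9 gives, near $x$,
$$\Delta W_n\ge(1-o(1))\frac4{t_n}H_0.$$

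Now (3.2) follows from Lemma 1.10, with $\gamma$ the $\lambda(x)$-average of the numbers $4/t_n$. □

The forms $R$ in (3.2) may be very large. The next lemma adds an upper bound which does not depend on $\tau$.

**Lemma 3.3.** *There is $A\ge1$, depending only on $L$ and $\Lambda$, with the following property. Let $H$ be a form, let $b,\tau>0$, and let $r$ be continuous and convex with $\Delta r\le H+bN$ on $B_4$. Then there is a continuous convex $v$ on $B_1$ such that*
$$r\le v\le r+\tau,\qquad\Delta v\le A(H+bN),$$
*and near each point*
$$Q\le\Delta v\le Q+\tfrac14H+P+R+\tfrac b4N$$
*for some forms $Q,P,R$ with $\|P\|\le Ab$ and $R$ of finite rank.*

*Proof.* By scaling we assume $b=1$. Let $\mu\in(0,\frac12]$ be a constant to be chosen, depending only on $\Lambda$. We may assume $\tau<\mu\rho^2/4$. With $g$ from Lemma 3.2, define
$$\Psi(y,k)=\mu r(y-(1-\mu)k)+(1-\mu)g(y+\mu k)+\mu(H+N)(k),$$
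$$v(y)=\min_{\|k\|\le\rho}\Psi(y,k).$$
Convexity of $r$ gives $\Psi(y,k)\ge r(y)+\mu N(k)$, and $\Psi(y,0)\le r(y)+\tau$. So $r\le v\le r+\tau$, and the minimizer has norm less than $\rho/2$. It is unique and continuous in $y$, because $\Psi$ is Lipschitz and $N$ is uniformly convex on bounded sets.

We use Lemma 1.9 three times. The direction $(h,-h/\mu)$ fixes the argument of $g$ and gives
$$\Delta v\le\big(2H+(1+\Lambda)N\big)/\mu.$$
The direction $(h,h/(1-\mu))$ fixes the argument of $r$. With (3.2) it gives, locally,
$$\Delta v\le\frac{\gamma H+P+R+N/8}{1-\mu}+\frac{\mu(H+\Lambda N)}{(1-\mu)^2}.\tag{3.4}$$
Finally, put $\gamma_1=0.99(1-\mu)\gamma$ and $\gamma_2=\gamma_1/(1+\mu\gamma_1)$. Locally, by the Cauchy–Schwarz inequality,
$$\Delta\Psi(\,\cdot\,;(h,\zeta))\ge\gamma_1H_0(h+\mu\zeta)+\mu H_0(\zeta)\ge\gamma_2H_0(h).$$
Hence $\Delta v\ge Q:=\gamma_2H_0$.

As $\mu\to0$, the coefficient of $H$ in (3.4) minus $\gamma_2$ tends to $\gamma/100$, uniformly in $\gamma\in(0,4]$. The coefficient of $N$ tends to $\frac18$. Fix $\mu$ so that both quantities are at most $\frac14$. Since $\gamma_2H-Q$ has finite rank, the assertion holds with $A=\max((1+\Lambda)/\mu,8L)$. □

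## 4. Global approximation

We continue to assume (U). Partitions of unity destroy convexity, and the following lemma repairs this. In inequalities between derivatives, primes denote differentiation along an arbitrary line, and the inequalities hold almost everywhere on that line.

**Lemma 4.1.** *Let $\chi$ be a $C^\infty$ function of $N(\cdot-x_1),\dots,N(\cdot-x_m)$, supported in $\overline{B_{1/2}}$. Let $f$ be continuous and convex on $B_1$ with $\Delta f\le KN$. There is $C$ with the following property.*

*Let $F$ be continuous and convex on $B_1$, with $\Delta F\le KN$ and $|F-f|\le\tau$, where $0<\tau\le1$. Extend $u=\chi(F-f)$ by zero. Then $\|u'\|\le C\sqrt\tau$, and there is a continuous convex $\omega$ on $X$ such that*
$$0\le\omega\le C\sqrt\tau N,\qquad\Delta\omega\le C\sqrt\tau N,\qquad|u''-\chi(F-f)''|\le\omega''.$$

*Proof.* All constants below are independent of $F$ and $\tau$. The functions $f,F$ and their derivatives are bounded on $B_1$ by such constants.

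Choose $q=aN(\cdot-x_0)-a'$, $a>0$, with $q\le f-3$ on $B_{2/3}$ and $q\ge f+3$ on $B_1\setminus B_{3/4}$. Let $\vartheta$ be smooth and convex, with $\vartheta(t)=|t|$ for $|t|\ge1$. Put $\hat f=\frac12(f+q+\vartheta(f-q))$ on $B_1$ and $\hat f=q$ elsewhere, and define $\hat F$ in the same way.

Both functions are convex on $X$, and their derivatives are Lipschitz with a fixed constant. The difference $d=\hat F-\hat f$ equals $F-f$ on $B_{2/3}$ and satisfies $|d|\le\tau$ on $X$. Taylor's inequality with step $\sqrt\tau$ gives $\|d'\|\le C\sqrt\tau$, and hence the bound for $u'$.

Since $|d''|\le\hat f''+\hat F''$, the function $e=d^2+2\tau(\hat f+\hat F)$ satisfies $e''\ge2(d')^2$ and $\Delta e\le C\tau N$.

Let $\vartheta_1$ be smooth, convex and increasing, equal to $\exp$ on a sufficiently long interval $[0,T]$, and affine beyond $T+1$. A large multiple $\sigma$ of $\sum_k\vartheta_1(N(\cdot-x_k))$ is convex, has a Lipschitz derivative, and satisfies $(\chi')^2+|\chi''|\le\sigma''$. Therefore
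$$|u''-\chi d''|=|2\chi'd'+\chi''d|\le\sqrt\tau\,\sigma''+e''/\sqrt\tau.$$
We take for $\omega$ the function $\sqrt\tau\,\sigma+e/\sqrt\tau$ minus its tangent function at $0$. □

We now recall the convolution of [8]. Let $(e_k)$ be dense in $S_X$, and let $X_0$ be its linear span. Let $\xi_k$ be independent random variables with a smooth even density supported in $[-1,1]$. Fix $\eta_0>0$ and put
$$Su(x)=\mathbb E\,u(x+Z),\qquad Z=\eta_0\sum_{k\ge1}2^{-k}\xi_ke_k.$$
The vector $Z$ takes values in a compact set $K_0\subset B(0;\eta_0)$. For a symmetric bilinear $\beta$ we use the norm $\|\beta\|=\sup_{h\in S_X}|\beta(h,h)|$, which is equivalent to the operator norm.

**Lemma 4.2.** (a) *If $u'$ is locally Lipschitz, then $(Su)'$ has a symmetric Gâteaux derivative $(Su)''$, and $x\mapsto(Su)''(x)(h,\cdot)$ is norm continuous for every $h$. For $e\in X_0$ there is $C_e$, independent of $u$, such that $\|(Su)''(x)(e,\cdot)\|\le C_e\sup\|u'\|$.*

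(b) *For every form $R$ of finite rank there is a finite set $\Sigma\subset X_0$ such that every bounded symmetric bilinear $\beta$ satisfies*
$$\|\beta\|\le9\sup\{|\beta(k,k)|;\ \|k\|\le1,\ R(k)=0\}+4\max_{e\in\Sigma}\|\beta(e,\cdot)\|.$$

*Proof.* (a) By compactness of $K_0$, the map $(Su)'=S(u')$ is locally Lipschitz. Differentiating the density of $\xi_k$ shows that its derivative in the direction $e_k$ is $\int u'(x+z)\,d\nu_k(z)$, where $\nu_k$ is a finite signed measure on $K_0$. This is continuous in $x$. The assertions follow for directions in $X_0$. Differentiability and continuity extend to all directions by the local Lipschitz property. Symmetry follows by restriction to planes.

(b) The quotient $X/\{R=0\}$ is finite-dimensional, and the image of $X_0\cap B(0;2)$ is dense in its ball of radius $2$. So there is a finite set $\Sigma\subset X_0\cap B(0;2)$ whose convex hull is mapped onto a set containing the unit ball. Each $h\in S_X$ is then $e+k$ with $e\in\operatorname{conv}\Sigma$, $R(k)=0$ and $\|k\|\le3$. Finally, $\beta(h,h)=\beta(k,k)+\beta(e,h+k)$. □

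**Definition 4.3.** Let $b>0$. A continuous convex function $f$ on $X$ is *$b$-regular* if near each point
$$Q\le\Delta f\le Q+H+R+bN\tag{4.1}$$
for some forms $Q,H,R$ with $\|H\|\le4Ab$ and $R$ of finite rank.

**Proposition 4.4.** *Let $f$ be $b$-regular and $\eta>0$.*

(a) *For each $x$, we have $\|(Sf)''(y)-(Sf)''(x)\|\le100Ab$ for all $y$ near $x$.*

(b) *There is a $\frac b2$-regular function $F$ such that, on $X$,*
$$|F-f|\le\eta(1+N),\qquad\|(SF)''-(Sf)''\|\le100A^2b.$$

*Proof. Step 1.* Cover $x+K_0$ by finitely many balls on whose doubles (4.1) holds. Partition $K_0$ accordingly and integrate. Near $x$ we obtain $Q\le\Delta Sf\le Q+R+5AbN$, with fixed forms $Q,R$ and $R$ of finite rank.

Apply Lemma 4.2(b) to $\beta=(Sf)''(y)-(Sf)''(x)$. The supremum is at most $10Ab$, and the last term tends to $0$ as $y\to x$. This proves (a).

*Step 2.* Choose a sequence of open balls $B^i$, with centres $x_i$, such that the concentric balls $\frac14B^i$ cover $X$ and (4.1) holds on $4B^i$ with forms $Q_i,H_i,R_i$. Let $\phi_i$ be a smooth $[0,1]$-valued function of $N(\cdot-x_i)$, equal to $1$ on $\frac14B^i$ and to $0$ off $\frac12B^i$. Then $\chi_i=\phi_i\prod_{k<i}(1-\phi_k)$ is a locally finite partition of unity. Let $\Sigma_i$ correspond to $R_i$ as in Lemma 4.2(b).

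Apply Lemma 3.3 to $f-Q_i$ and the form $H_i+R_i$, and add $Q_i$ back. For any $\tau_i>0$ we obtain a convex $F_i$ on $B^i$ with $|F_i-f|\le\tau_i$ and
$$Q_i\le\Delta F_i\le Q_i+AR_i+5A^2bN.\tag{4.2}$$
The function $f$ also satisfies (4.2). Near each point of $B^i$ we have, in addition,
$$Q_i'\le\Delta F_i\le Q_i'+H_i'+R_i'+\tfrac b4N,\tag{4.3}$$
where $R_i'$ has finite rank and $\|H_i'\|\le\frac14\|H_i\|+Ab\le2Ab$.

The bound (4.2) does not depend on $\tau_i$, so Lemma 4.1 applies to $u_i=\chi_i(F_i-f)$ and gives functions $\omega_i$. Put $\eta'=\min(\eta,b/16)$. Using also Lemma 4.2(a), choose $\tau_i\le\eta$ so small that
$$\omega_i\le2^{-i}\eta'N,\qquad\Delta\omega_i\le2^{-i}\eta'N,\qquad\sup_x\max_{e\in\Sigma_i}\|(Su_i)''(x)(e,\cdot)\|\le2^{-i}b.$$
Define $\omega=\sum_i\omega_i$ and $F=f+\sum_iu_i+\omega$. Then $|F-f|\le\eta(1+N)$, and almost everywhere on each line
$$\sum_i\chi_iF_i''\le F''\le\sum_i\chi_iF_i''+2\omega''.$$

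In particular, $F$ is convex. Fix $x$, and let $Q',H',R'$ be the averages of the forms in (4.3) with weights $\chi_i(x)$. By continuity of the $\chi_i$, near $x$ we have
$$(1-o(1))Q'\le\Delta F\le Q'+H'+R'+\big(\tfrac b4+\tfrac b8+o(1)\big)N.$$
Taking $Q=(1-\delta)Q'$ with $\delta$ small shows that $F$ is $\frac b2$-regular.

*Step 3.* Let $\|k\|\le1$ and $R_i(k)=0$. Along lines with direction $k$, (4.2) and Lemma 4.1 give $|u_i''|\le10A^2b\chi_i+2^{1-i}\eta'$. After averaging,
$$|(Su_i)''(x)(k,k)|\le10A^2b\,S\chi_i(x)+2^{1-i}\eta'.$$
Lemma 4.2(b) now yields
$$\|(Su_i)''(x)\|\le90A^2b\,S\chi_i(x)+6\cdot2^{-i}b.$$
The sum $\sum_iSu_i$ is locally finite, $\sum_iS\chi_i=1$, and $\|(S\omega)''\|\le b/8$. Summing over $i$ proves (b). □

*Proof of Theorem 1.4.* Each of (1) and (5) implies that $X$ is 2-smooth and has property (U), by Theorem 1.3 and Propositions 2.1, 2.3 and 2.4.

*Step 1.* We deduce (4), which is invariant under renorming. If $f$ is convex with $K$-Lipschitz derivative, then $f_0=f$ is $K$-regular with $Q=H=R=0$. Proposition 4.4(b) gives $2^{-j}K$-regular functions $f_j$ such that
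$$|f_{j+1}-f_j|\le2^{-j}\eta_0(1+N),\qquad\|(Sf_{j+1})''-(Sf_j)''\|\le100A^22^{-j}K.$$
So $Sf_j$ converges uniformly on bounded sets to a convex function $g$. The derivatives $(Sf_j)''$ converge uniformly on $X$ to a map $\beta$ with $\|\beta\|\le(1+200A^2)K$. By Proposition 4.4(a), $\beta$ is norm continuous.

By Taylor's inequality the first derivatives also converge uniformly on bounded sets. In the limit,
$$g'(x+h)-g'(x)=\int_0^1\beta(x+th)(h,\cdot)\,dt.$$
Thus $g\in C^2(X)$ and $g''=\beta$. Since $Z$ is symmetric, $0\le Sf-f\le K\eta_0^2$. Hence $|g-f|\le\varepsilon(1+N)$ if $\eta_0$ is small enough.

*Step 2.* Assume (4), and let $|\cdot|$ be an equivalent norm. With $N$ as in (2.1), the convex functions $x\mapsto\inf_y\{|y|^2+nN(x-y)\}$ have Lipschitz derivatives and converge to $|\cdot|^2$ uniformly on bounded sets. So for $\delta\in(0,\frac12)$ there is a convex $C^2$ function $g$, with $g''$ bounded, which is within $\delta$ of $|\cdot|^2$ on $\{|x|\le2\}$. By symmetrization we may take $g$ even.

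The Minkowski functional $p$ of $\{g\le1\}$ is a norm whose unit ball lies between the $|\cdot|$-balls of radii $\sqrt{1-\delta}$ and $\sqrt{1+\delta}$. On $\{g=1\}$ we have $g'(y)y\ge1-\delta$. By the implicit function theorem $p$ is $C^2$, and
$$p'(x)=\frac{g'(y)}{g'(y)y},\qquad y=\frac{x}{p(x)}.$$
This formula shows that $p''$ is bounded on $S_X$, and (3) follows.

*Step 3.* The implications (3)⇒(2)⇒(1) are immediate. Under (3), take a $C^2$ norm whose second derivative is bounded on its unit sphere. Its square has a Lipschitz derivative. Its Peano forms at the points of the sphere make up a bounded separable set. Condition (5) holds with $(P_l)$ dense in this set and $Y$ the kernel of the first derivative at $x$. □

## 5. Optimization results

As in [12], $x_0$ is an *isolated minimizer of second order* of $f$ if $f(x)\ge f(x_0)+a\|x-x_0\|^2$ near $x_0$ for some $a>0$. If $f$ has a Peano expansion at such a point, its quadratic part is the square of an equivalent Hilbert norm. Outside the Hilbert case, expansions can therefore be required only away from the minimizer.

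**Corollary 5.1.** *For a separable Banach space $X$ with the RNP, the following are equivalent.*

1. *Some function, continuous near $x_0$ and with Peano expansions on a punctured neighbourhood of $x_0$, has an isolated minimizer of second order at $x_0$.*
2. *Some convex function $f\in\mathcal F(x_0)$, of class $C^2$ on $X\setminus\{x_0\}$, has an isolated minimizer of second order at $x_0$.*
3. *$X$ has an equivalent $C^2$ norm.*

*Proof.* Let $f$ satisfy the first condition on $B(x_0;\rho)$. Take a smooth $\vartheta$ equal to $1$ near $f(x_0)$ and to $0$ on $[f(x_0)+a\rho^2/4,\infty)$. Then $\vartheta\circ f$, extended by zero outside the ball, is a bump with Peano expansions everywhere. Theorem 1.4 gives the third condition.

Under the third condition, take a norm $p$ from Theorem 1.4(3). The function $p(\cdot-x_0)^2$ has a Lipschitz derivative and satisfies the second condition. The second condition clearly implies the first. □

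We finish with two examples which show the limits of these results.

**Example 5.2.** Let $X=(\bigoplus_n\ell_4^n)_{\ell_2}$. This space is separable and reflexive, and the square of its norm has a Lipschitz derivative. That square is therefore ℓ-stable at every point, and it has an isolated minimizer of second order at $0$. Also $\bar\rho(x,t)=O(t^2)$.

By [7, Theorem 3.2], $X$ has no bump with Peano expansions everywhere. Hence Peano expansions cannot be replaced by ℓ-stability in Theorem 1.4 or Corollary 5.1, and $o(t^2)$ cannot be replaced by $O(t^2)$ in Corollary 1.6.

**Example 5.3.** Vanderwerff [17] constructed a norm on Hilbert space, with Lipschitz derivative on its sphere, which is not a uniform limit on bounded sets of functions with uniformly continuous second derivative. Hence the second derivatives in Theorem 1.4(4) cannot in general be made uniformly continuous.
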